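# Condition-free Bounds for Spectral Learning on Strings, Trees and Quantum Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods infer a weighted automaton from the singular vectors of an empirical Hankel matrix. Their guarantees in total variation divide the sampling error by the smallest nonzero singular value of the target, which can be arbitrarily small even with two states. We show that this divisor can be removed. When it is run on the unrestricted Hankel matrix with a simple rule for choosing the rank, the spectral algorithm learns every rational stochastic language of fixed rank $d$, on strings or on trees, in time polynomial in the alphabet size, the length and the inverse accuracy. It also learns every finitely correlated quantum state of fixed dimension in trace norm. In the statistical query model, the best degree of the polynomial is $\Theta(d)$ for strings and $2^{\Theta(d)}$ for binary trees.

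## 1. Introduction

Hidden Markov models, probabilistic automata and latent-variable grammars are standard models for text, biological sequences and parse trees. Their distributions are computed by weighted automata, and the least number of states of such an automaton is the *rank* of the distribution. This paper studies how to estimate such a distribution in $\ell_1$ distance from independent examples, when nothing is known about it except a bound $d$ on its rank.

Spectral methods were introduced for strings by Hsu et al. (2009) and Bailly et al. (2009). They were extended to trees (Bailly et al., 2010; Cohen et al., 2012) and to quantum states (Fanizza et al., 2023). They arrange the observed frequencies in a Hankel matrix $\hat H$ and read an automaton from its leading singular vectors. Their analyses rest on the ratio $\|\hat H-H\|_{\rm op}/\sigma_d(H)$, where $H$ is the Hankel matrix of the target.

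Denis, Gybels and Habrard (2014) bounded the numerator independently of the dimensions of the matrix, and argued that the matrix should not be restricted. The denominator remained. It can be arbitrarily small already for $d=2$, so these analyses give no sample size that is valid for all targets of a given rank.

Two difficulties stand in the way. First, automata can encode noisy parities (Mossel & Roch, 2006; Sharan et al., 2018), so a polynomial dependence on $d$ is not expected. Even for fixed $d$, the known assumption-free algorithms take time exponential in the alphabet size $m$ (Abe & Warmuth, 1992; Han et al., 2024). Second, discarding small singular values can cause large errors (Kulesza et al., 2014). The available truncation bounds are in $\ell_2$ (Kulesza et al., 2015; Balle et al., 2015), and converting them to $\ell_1$ at length $L$ costs a factor $m^{L/2}$.

Our first contribution is a guarantee for the spectral algorithm in which no singular value appears. We prove that the singular *vectors* of the unrestricted Hankel matrix have bounded $\ell_1$ norm, whatever the singular values are. We deduce that truncation at a large gap is always stable. The table gives the sample sizes for error $\varepsilon$ on objects of size at most $L$. Running times are polynomial in these quantities.

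| Target of rank $d$ | Error | Sample size | Output |
|---|---|---|---|
| Strings (Theorem 2) | $\ell_1$ | $(mdL)^{O(d^2)}/\varepsilon^2$ | at most $d$ states |
| Trees (Theorem 2) | $\ell_1$ | $(mL)^{2^{O(d)}}/\varepsilon^2$ | at most $d$ states |
| Chains of $q$-level systems (Theorem 3) | trace norm | $(qdL)^{O(d^2)}/\varepsilon^2$ | bond dimension at most $d$ |
| Strings, second algorithm (Theorem 4) | $\ell_1$ | $(mdL)^{O(d)}/\varepsilon^2$ | an evaluator |

To our knowledge, these are the first polynomial-time guarantees that cover all targets of fixed rank over a variable alphabet.

Our second contribution is to show that the exponents $O(d)$ and $2^{O(d)}$ are optimal for statistical query algorithms (Theorem 5).

Several ingredients have precedents. The bound on singular vectors is a relative of Turán's (1984) inequality for exponential sums. For strings, it is also close to the uniform bounds on matrix products in Epperlein & Wirth (2023) and Colbrook & Stepaniants (2026). Here we also need multilinear maps and trace norms. Feldman et al. (2008) used a gap among singular values to learn mixtures of product distributions. Liu & Moitra (2024) and Golowich et al. (2025) solve convex programs along a string to stop errors from compounding, in query models, and our second algorithm shares this idea.

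Section 2 sets the notation and describes the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Rational Series and Hankel Matrices

Let $F$ be an alphabet of $m\ge2$ symbols, each of arity at most $k$, where $k\ge1$. Constants in $O(\cdot)$ may depend on $k$. Let $\mathcal T$ be the set of finite trees over $F$, and let $|t|$ be the number of nodes of $t$. There are at most $m^n$ trees of size $n$.

A *context* $c$ is a tree with one additional leaf $\square$, which is not counted in $|c|$. Substituting $t$ for $\square$ gives the tree $c[t]$. A tree of size $n$ has exactly $n$ factorizations $c[t]$.

Strings are the case $k=1$ with a single constant $\#$. The string $a_1\cdots a_n$ is the tree $a_1(\cdots a_n(\#))$, and contexts are prefixes.

A *series* is a real function on trees or on contexts. We write $g_n$ for the restriction of $g$ to size $n$, and $\mathbf 1_t$ for the indicator of $t$. We use two operations.

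- The series $a(g^1,\dots,g^r)$ takes the value $\prod_i g^i(t_i)$ at $a(t_1,\dots,t_r)$, and vanishes on trees with another root.
- For a series $h$ on contexts, $h[g](t')=\sum_{t'=c[t]}h(c)g(t)$.

A *representation* $(A,\mu)$ is a real vector space $A$ with a multilinear map $\mu_a:A^r\to A$ for each symbol $a$ of arity $r$. It assigns recursively a vector $\mu(t)$ to each tree and a linear map $\mu(c)$ to each context. The *rank* of $g$ is the least dimension of a representation with $g=x\circ\mu$ for some linear form $x$.

The rank of $g$ equals the rank of its *Hankel matrix* $H[c,t]=g(c[t])$ (Bozapalidis & Louscou-Bozapalidou, 1983). In a minimal representation, the vectors $\mu(t)$ span $A$, and the series $x\circ\mu$ are exactly the linear combinations of rows of $H$. A *stochastic language* is a probability distribution on $\mathcal T$.

### 2.2. Norms of Series

The following definition covers both the $\ell_1$ norm and the trace norm. Partition $F$ into *types*, such that symbols of one type have the same arity. Give each symbol $a$ two Hermitian matrices $D_a,E_a$, whose size depends only on its type, such that
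$$\operatorname{tr}(E_aD_b)=\mathbf 1_{a=b}\ \text{ within each type},\qquad \|E_a\|_{\rm op}\le1,\qquad \|D_a\|_{\rm tr}\le\kappa .$$
The hole $\square$ has its own type, with $D_\square=E_\square=1$.

The *shape* of a tree or context is obtained by replacing each symbol by its type. Let $D_t$ be the tensor product of the $D_a$ over the nodes of $t$. Define
$$X_\pi(g)=\sum_{t\text{ of shape }\pi}g(t)D_t,\qquad \|g\|_\theta=\sum_\pi e^{\theta|\pi|}\,\|X_\pi(g)\|_{\rm tr}.$$
We write $\|g\|=\|g\|_0$ and $\|g\|_{\sup}=\sup_t|g(t)|$. The derivative in $\theta$ is $\|g\|'_\theta=\sum_n ne^{\theta n}\|g_n\|$.

If every symbol has its own type and $D_a=E_a=1$, then $\kappa=1$ and $\|g\|$ is the $\ell_1$ norm. Only Section 3.3 uses another choice.

Fix an integer $L\ge1$. We say that $g$ *decays* if $\|g_n\|\le C(n+1)^Ce^{-n/L}$ for some $C$ and all $n$. No bound below depends on $C$.

A *test* is a function $\psi(t)=e^{\theta|t|}\operatorname{tr}(Y_\pi D_t)$, where $\pi$ is the shape of $t$ and each $Y_\pi$ is Hermitian with $\|Y_\pi\|_{\rm op}\le1$. Sums $\langle\psi,g\rangle=\sum_t\psi(t)g(t)$ are grouped by shape, so that $|\langle\psi,g\rangle|\le\|g\|_\theta$.

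**Lemma 1.** *Let $0\le\theta\le1$.*

1. *$\|g\|_{\sup}\le\|g\|_\theta$. If $g$ decays, so do $t\mapsto g(c_0[t])$ and $c\mapsto g(c_0[c[t_0]])$ for fixed $c_0,t_0$.*
2. *$\|a(g^1,\dots,g^r)\|_\theta\le3\kappa\prod_i\|g^i\|_\theta$ and $\|h[g]\|_\theta\le\|h\|_\theta\|g\|_\theta$.*
3. *Every linear form of norm at most $1$ on a space of series normed by $\|\cdot\|_\theta$ is given by a test. If $\psi_1,\dots,\psi_r$ are tests, so is $a(\psi_1,\dots,\psi_r)$.*
4. *If $\psi$ is a test and $h(c)=\langle\psi,g(c[\cdot])\rangle$, then $\|h\|_\theta\le\|g\|'_\theta$.*

*Proof.* The trace norm is multiplicative on tensor products. It does not increase when $\operatorname{tr}(Y\,\cdot)$ is applied to some of the factors, provided $\|Y\|_{\rm op}\le1$.

For 1, apply the forms $\operatorname{tr}(E_a\,\cdot)$ at the fixed nodes. Each shape of size $n$ is used at most $n$ times.

Item 2 follows from multiplicativity, the triangle inequality and $e^\theta\le3$.

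For 3, the map $g\mapsto(e^{\theta|\pi|}X_\pi(g))_\pi$ is an isometry into an $\ell_1$ sum of spaces with the trace norm. The Hahn–Banach theorem gives the matrices $Y_\pi$. For $a(\psi_1,\dots,\psi_r)$, use the matrices $e^{-\theta}E_a\otimes Y^1_{\pi_1}\otimes\dots\otimes Y^r_{\pi_r}$.

For 4, contracting with the matrices of $\psi$ gives
$$\|h\|_\theta\le\sum_{\pi',\pi}e^{\theta(|\pi'|+|\pi|)}\|X_{\pi'[\pi]}(g)\|_{\rm tr}.$$
Each shape of size $n$ appears $n$ times in this sum. ∎

### 2.3. Spectral Algorithm

We write $|y|$ for the Euclidean norm of a vector. The next lemma is our reason for keeping all the rows and columns of the Hankel matrix.

**Lemma 2.** *Let $H$ be a Hankel matrix that is bounded on $\ell_2$. For $y_1,\dots,y_r\in\ell_2(\mathcal T)$ and every $i$,*
$$|a(y_1,\dots,y_r)|=\prod_l|y_l|,\qquad |H\,a(y_1,\dots,y_r)|\le|Hy_i|\prod_{l\ne i}|y_l|.$$

*Proof.* The equality is immediate. For the inequality, take $i=1$. The entry of $H\,a(y_1,\dots,y_r)$ at $c$ is
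$$\sum_{t_2,\dots,t_r}y_2(t_2)\cdots y_r(t_r)\,(Hy_1)\big(c[a(\square,t_2,\dots,t_r)]\big).$$
Apply the Cauchy–Schwarz inequality and sum the squares over $c$. The contexts that appear are all distinct. ∎

Let $f$ have finite rank and a bounded Hankel matrix $H$. Let $A\subset\ell_2(\mathcal T)$ be the row space of $H$, and let $\Pi$ be the orthogonal projection on $A$. Since $\ker\Pi=\ker H$, Lemma 2 shows that $\Pi a(y_1,\dots,y_r)$ depends only on the vectors $\Pi y_i$. Hence
$$\mu_a(y_1,\dots,y_r)=\Pi\,a(y_1,\dots,y_r)\tag{1}$$
satisfies $\mu(t)=\Pi\mathbf 1_t$. As $f$ is the row of $H$ indexed by $\square$, we get $f(t)=\langle f,\mu(t)\rangle$. This is the *canonical representation* of $f$, and it is minimal.

The algorithm estimates this representation for the discounted target $f(t)=e^{-|t|/L}p(t)$. It receives $N\ge2$ examples drawn independently from $p$, a bound $d$ on the rank, and two parameters $\lambda,G$ specified in Section 3.2.

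- Let $\hat f(t)$ be $e^{-|t|/L}$ times the frequency of $t$ if $|t|\le2L\ln N$, and $0$ otherwise. Let $\hat H$ be the Hankel matrix of $\hat f$, with singular values $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$.
- Let $j$ be the least index in $\{0,\dots,d\}$ such that $\hat\sigma_{j+1}\le G^{d-j}\lambda$, or $j=d$ if there is none. Let $\hat A$ be the span of the first $j$ right singular vectors, with orthogonal projection $\hat\Pi$.
- On $\hat A$, define $\tilde\mu_a(y_1,\dots,y_r)=\hat\Pi\,a(y_1,\dots,y_r)$ and $\tilde f(t)=\langle\hat f,\tilde\mu(t)\rangle$. Output $\tilde p(t)=e^{|t|/L}\tilde f(t)$.

Apart from the discount and the choice of $j$, this is the usual spectral algorithm. Its output has rank at most $d$. The matrix $\hat H$ has at most $2NL\ln N$ nonzero entries, so the running time is polynomial in $N,L,m,d$. As usual, we count arithmetic operations and treat the singular value decomposition as a polynomial-time primitive.

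## 3. Condition-free Bounds

We start with a perturbation lemma. It is used once to bound the singular vectors and once to analyse the algorithm.

**Lemma 3.** *Let $(A,\mu)$ and $(A,\mu')$ be representations with $\dim A\le d$, and let $|\cdot|\le|\cdot|_*$ be Euclidean norms on $A$. Let $0\le\theta\le1$, $B\ge1$ and $Q=2\kappa m(2dB)^{k+1}$. Assume that:*

- *(a) $\|x\circ\mu\|_\theta\le B$ for every form $x$ bounded by $|\cdot|$;*
- *(b) $\|c\mapsto x(\mu(c)y)\|_\theta\le B$ for every form $x$ bounded by $|\cdot|_*$ and every $y$ with $|y|_*\le1$;*
- *(c) $|\mu_a(y_1,\dots,y_r)|_*\le B$ whenever all $|y_i|\le1$ and some $|y_i|_*\le1$;*
- *(d) $|(\mu'_a-\mu_a)(y_1,\dots,y_r)|_*\le1/(4Q^2)$ whenever all $|y_i|\le1$.*

*Then $\|x\circ\mu'-x\circ\mu\|_\theta\le1/(2Q)$ for every form $x$ bounded by $|\cdot|_*$.*

*Proof.* Let $\Delta(t)=\mu'(t)-\mu(t)$. For $t=a(t_1,\dots,t_r)$, multilinearity gives
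$$\Delta(t)=R(t)+\sum_i\mu_a\big(\mu(t_1),\dots,\Delta(t_i),\dots,\mu(t_r)\big).$$
The remainder $R(t)$ is the sum of $(\mu'_a-\mu_a)(\mu'(t_1),\dots,\mu'(t_r))$ and of at most $2^k$ terms $\mu_a(\cdots)$. In each of these terms, at least two arguments are $\Delta(t_i)$ and the others are $\mu(t_i)$. Unrolling the recursion gives
$$\Delta(t)=\sum_{t=c[t']}\mu(c)R(t').\tag{2}$$

Let $\epsilon_n$ be the supremum, over forms $x$ bounded by $|\cdot|_*$, of the $\theta$-norm of $x\circ\Delta$ restricted to sizes at most $n$. Then $\epsilon_0=0$. Suppose $\epsilon_{n-1}\le1/(2Q)$.

Expand the arguments $\mu(t_i)$ and $\mu'(t_i)$ of $R$ in an orthonormal basis for $|\cdot|$. Expand the arguments $\Delta(t_i)$ in an orthonormal basis for $|\cdot|_*$. On sizes at most $n-1$, the coordinate series have $\theta$-norm at most $B$, $2B$ and $\epsilon_{n-1}$ respectively. By (c), (d) and Lemma 1(2), for $x$ bounded by $|\cdot|_*$, the restriction of $x\circ R$ to sizes at most $n$ has $\theta$-norm at most
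$$3\kappa m(2dB)^k\Big(\frac1{4Q^2}+\epsilon_{n-1}^2\Big).$$

Now expand $R(t')$ in (2) in an orthonormal basis for $|\cdot|_*$. This writes $x\circ\Delta$ as a sum of at most $d$ series $h_i[x_i\circ R]$, with $\|h_i\|_\theta\le B$ by (b). Therefore
$$\epsilon_n\le Q\Big(\frac1{4Q^2}+\epsilon_{n-1}^2\Big)\le\frac1{2Q}.\qquad∎$$

### 3.1. Bound for the Singular Vectors

Let $(A,\mu)$ be a minimal representation of a decaying series of rank $d\ge1$. By Lemma 1(1), every series $x\circ\mu$ decays. For $0\le\theta<1/L$, define
$$K(\theta)=\max_{x\ne0}\frac{\|x\circ\mu\|_\theta}{\|x\circ\mu\|_{\sup}},\qquad \gamma(\theta)=\max_{x\ne0}\frac{\|x\circ\mu\|'_\theta}{\|x\circ\mu\|_\theta}.$$
Both quantities are finite and at least $1$. The second is a mean size, and plays for signed series the role of the moment $S_p^{(2)}$ of Denis et al. (2014). We bound each quantity in terms of the other. Let
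$$\beta=\beta(d)=(k+2)^2(1+k+\dots+k^{d-1}).$$

**Lemma 4.** $K(\theta)\le(2\kappa md\,\gamma(\theta))^\beta$.

*Proof.* Write $\gamma=\gamma(\theta)$. By John's theorem, there is a Euclidean norm on $A$ whose dual norm satisfies
$$d^{-1/2}|x|\le\|x\circ\mu\|_\theta\le|x|.\tag{3}$$

*Step 1: Conditions (a)–(c) of Lemma 3 hold with $|\cdot|_*=|\cdot|$ and $B=d^{k/2}\gamma$.*

Condition (a) follows from (3). If $|y|\le1$, the form $x\circ\mu\mapsto x(y)$ has norm at most $\sqrt d$. Lemma 1(3) then gives a test $\psi$ with $y=\sqrt d\sum_t\psi(t)\mu(t)$.

For $|x|\le1$, Lemma 1(4) bounds the $\theta$-norm of $c\mapsto x(\mu(c)y)$ by $\sqrt d\,\|x\circ\mu\|'_\theta\le\sqrt d\,\gamma$. This is (b). Representing $y_1,\dots,y_r$ by tests in the same way, we get
$$|x(\mu_a(y_1,\dots,y_r))|=d^{r/2}\,|\langle a(\psi_1,\dots,\psi_r),x\circ\mu\rangle|\le d^{r/2}.$$
This is (c). Let $Q$ be the corresponding constant of Lemma 3.

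*Step 2: No proper subspace is nearly closed under the maps $\mu_a$.*

Let $W\ne A$ be a subspace, with orthogonal projection $P$. Let $\alpha(W)$ be the largest distance from $\mu_a(y_1,\dots,y_r)$ to $W$, over all symbols $a$, constants included, and all $y_i$ in the unit ball of $W$. We claim that $\alpha(W)>1/(4Q^2)$.

Otherwise, the maps $\mu'_a=\mu_a-(I-P)\mu_a(P\cdot,\dots,P\cdot)$ satisfy (d). By induction, $\mu'(t)\in W$ for every tree $t$. For a unit form $x$ that vanishes on $W$, Lemma 3 gives $\|x\circ\mu\|_\theta\le1/(2Q)<d^{-1/2}$. This contradicts (3).

*Step 3: Comparison with the supremum norm.*

Let $z=(2m)^{-1/2}$, so that $\sum_tz^{2|t|}\le1$. Consider the ellipsoid
$$\mathcal E=\Big\{\sum_t\varphi(t)z^{|t|}\mu(t)\ :\ \sum_t\varphi(t)^2\le1\Big\},$$
with semi-axes $\ell_1\ge\dots\ge\ell_d>0$, and put $\ell_0=1$. The equality in Lemma 2 gives $\mu_a(\mathcal E,\dots,\mathcal E)\subset z^{-1}\mathcal E$.

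For $j<d$, let $W_j$ be the span of the first $j$ axes. The unit ball of $W_j$ lies in $\ell_j^{-1}\mathcal E$, and every point of $\mathcal E$ is within distance $\ell_{j+1}$ of $W_j$. Thus
$$\frac1{4Q^2}<\alpha(W_j)\le\frac{\ell_{j+1}}{z\,\min(1,\ell_j)^k}.$$
By induction, $\ell_d\ge(z/4Q^2)^{1+k+\dots+k^{d-1}}$. For every form $x$,
$$\ell_d\,\|x\circ\mu\|_\theta\le\ell_d\,|x|\le\max_{y\in\mathcal E}x(y)=\Big(\sum_tz^{2|t|}x(\mu(t))^2\Big)^{1/2}\le\|x\circ\mu\|_{\sup}.$$
Hence $K(\theta)\le1/\ell_d$. Finally,
$$4Q^2/z=2^{2k+13/2}\kappa^2m^{5/2}d^{(k+1)(k+2)}\gamma^{2k+2}\le(2\kappa md\gamma)^{(k+2)^2}.\qquad∎$$

In the other direction, $\gamma$ is controlled by the logarithm of $K$. Combining the two bounds eliminates every constant that depends on the series.

**Theorem 1.** *Every decaying series $g$ of rank at most $d$ satisfies*
$$\|g\|\le K_{d,m}\,\|g\|_{\sup},\qquad\text{where } K_{d,m}=(16\,\kappa\,m\,d\,\beta L)^{2\beta}.$$

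*Proof.* Since $K_{d,m}$ increases with $d$, we may assume that the rank is exactly $d$. For $0<s\le1/L$, let $u(s)=\ln K(1/L-s)$. Decay and finite dimension give $u(s)=O(\ln(1/s))$ as $s\to0$, with a constant that may depend on $g$.

Let $h=x\circ\mu\neq0$ and $\theta=1/L-s$. The function $\theta\mapsto\ln\|h\|_\theta$ is convex, and $\|h\|_\theta\ge\|h\|_{\sup}$. Therefore
$$\frac{\|h\|'_\theta}{\|h\|_\theta}\le\frac2s\ln\frac{\|h\|_{\theta+s/2}}{\|h\|_\theta}\le\frac{2u(s/2)}s.$$
Insert this bound on $\gamma(\theta)$ in Lemma 4, and use $\beta\ln(v/2\beta)\le v/2$ for $v>0$. We obtain
$$u(s)\le\beta\ln\frac{4\kappa md\,u(s/2)}s\le\beta\ln\frac{8\kappa md\beta}s+\frac{u(s/2)}2.$$
Iterate this inequality. Since $2^{-n}u(2^{-n}s)\to0$,
$$u(s)\le\sum_{i\ge0}2^{-i}\beta\ln\frac{2^i\cdot8\kappa md\beta}s=2\beta\ln\frac{16\kappa md\beta}s.$$
Take $s=1/L$. ∎

**Corollary 1.** *Let $(A,\mu)$ be a minimal representation of a decaying series $f$ of rank at most $d$, and let $B=K_{2d,m+1}$. Every series $g$ of the form $t\mapsto x(\mu(t))$ or $c\mapsto x(\mu(c)y)$ satisfies $\|g\|\le B\|g\|_{\sup}$.*

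*Proof.* By minimality, these series are finite combinations of the series in Lemma 1(1), so they decay. Theorem 1 applies directly to the first kind.

For the second kind, regard $\square$ as a new constant, and extend $g$ by zero to trees that do not have exactly one $\square$. Extend the maps $\mu_a$ to $A\otimes\mathbb R[\iota]/(\iota^2)$ and send $\square$ to $\iota y$. Then $g$ is obtained by applying $x$ to the coefficient of $\iota$. So $g$ has rank at most $2d$ over $m+1$ symbols, and Theorem 1 applies. ∎

In particular, the left and right singular vectors associated with nonzero singular values have norm $\|\cdot\|$ at most $B$.

### 3.2. Bound for the Spectral Algorithm

From now on, for a confidence parameter $0<\delta<1$, let
$$B=K_{2d,m+1},\qquad Q=2\kappa m(2dB)^{k+1},\qquad G=12(k+1)Q^2,$$
$$\lambda=\sqrt{L/N}\,\big(1+\sqrt{\ln(1/\delta)}\big).$$
We need a concentration bound for the unrestricted matrix. For the discounted series, an elementary version of the dimension-free bounds of Denis et al. (2014) is enough.

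**Lemma 5.** *Let $H$ be the Hankel matrix of $f(t)=e^{-|t|/L}p(t)$. With probability at least $1-\delta$, $\|\hat H-H\|_{\rm op}\le\lambda$.*

*Proof.* The Hankel matrix of $e^{-|t|/L}\mathbf 1_t$ has squared Frobenius norm $|t|e^{-2|t|/L}\le L/4$. Distinct trees give matrices with disjoint supports.

Consider the Frobenius distance between $H$ and the average of these matrices over the sample. Its expectation is at most $\frac12\sqrt{L/N}$. Changing one example changes it by at most $\sqrt{L/2}/N$. By McDiarmid's inequality, it is at most $\lambda/2$ with probability at least $1-\delta$.

Discarding the trees of size greater than $2L\ln N$ changes the average by at most $\sqrt{L/e}/N\le\lambda/2$. ∎

The remaining analysis is deterministic.

**Proposition 1.** *Let $f$ be a decaying series of rank at most $d$. Let $\hat f$ be a finitely supported series whose Hankel matrix satisfies $\|\hat H-H\|_{\rm op}\le\lambda$. Then the series $\tilde f$ computed from $\hat f$ satisfies $\|\tilde f-f\|\le G^{d+1}\lambda$.*

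*Proof.* By Weyl's inequality, $\hat\sigma_{d+1}\le\lambda$. With $\tau=G^{d-j}\lambda$, the choice of $j$ therefore gives
$$\lambda\le\tau,\qquad\|\hat H(I-\hat\Pi)\|_{\rm op}\le\tau,\qquad|\hat Hy|\ge G\tau|y|\quad(y\in\hat A).\tag{4}$$
Let $(A,\mu)$ be the canonical representation (1). We show that $\tilde\mu$ is a quotient of a small perturbation of $\mu$. Equip $A$ with the $\ell_2$ norm $|\cdot|$ and with the norm
$$|y|_*^2=|y|^2+(G\tau)^{-2}|Hy|^2 .$$

*Step 1: Conditions (a)–(c) of Lemma 3 hold with $\theta=0$.*

Since $H\Pi=H$, Lemma 2 gives
$$|\mu_a(y_1,\dots,y_r)|_*\le|y_i|_*\prod_{l\ne i}|y_l|.$$
This proves (c). As $|\mu(t)|\le1$, it also shows that every $\mu(c)$ is a contraction for $|\cdot|_*$. The series in (a) and (b) thus have supremum norm at most $1$, and Corollary 1 applies.

*Step 2: Construction of the perturbation.*

Every $y\in\hat A$ equals $\hat H^\top v$ for some $v$ with $|v|\le|y|/(G\tau)$. Since $H^\top v\in A$, the distance from $y$ to $A$ is at most $\lambda|v|\le|y|/2$. So $|\Pi y|\ge|y|/2$ on $\hat A$. It follows that the adjoint map $\hat\Pi:A\to\hat A$ has a linear right inverse $J$ of norm at most $2$.

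For $\mathbf y=(y_1,\dots,y_r)\in A^r$, write $\hat\Pi\mathbf y=(\hat\Pi y_1,\dots,\hat\Pi y_r)$ and define
$$b_a(\mathbf y)=\hat\Pi\big(a(\hat\Pi\mathbf y)-\Pi a(\mathbf y)\big),\qquad\mu'_a(\mathbf y)=\mu_a(\mathbf y)+Jb_a(\mathbf y).$$
Then $\hat\Pi\mu'_a(\mathbf y)=\tilde\mu_a(\hat\Pi\mathbf y)$. By induction,
$$\hat\Pi\mu'(t)=\tilde\mu(t)\quad\text{for every tree }t.\tag{5}$$

*Step 3: Condition (d) holds.*

Let all $|y_i|\le1$, and write $b=b_a(\mathbf y)$. The difference $a(\hat\Pi\mathbf y)-a(\mathbf y)$ telescopes into $r$ terms, each having one argument $(\hat\Pi-I)y_i$. By (4) and Lemma 2 applied to $\hat H$, its image under $\hat H$ has norm at most $k\tau$. Moreover $|\hat H(I-\Pi)a(\mathbf y)|\le\lambda$, because $H(I-\Pi)=0$.

Since $|\hat H\hat\Pi v|\le|\hat Hv|$ for every $v$, we get $|\hat Hb|\le(k+1)\tau$. By (4),
$$|b|\le\frac{k+1}G,\qquad|Jb|\le\frac{2(k+1)}G.$$
Writing $Jb=b+(I-\hat\Pi)Jb$, we also get
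$$|HJb|\le|\hat Hb|+(\tau+\lambda)|Jb|\le2(k+1)\tau.$$
Hence $|Jb|_*\le3(k+1)/G=1/(4Q^2)$, which is (d).

*Step 4: Conclusion.*

By (5),
$$\tilde f(t)-f(t)=\langle f,\mu'(t)-\mu(t)\rangle+\langle\hat\Pi\hat f-f,\mu'(t)\rangle .$$
For $y\in A$ we have $|\langle f,y\rangle|\le|Hy|\le G\tau|y|_*$. By Lemma 3, the first series has norm at most $G\tau/(2Q)$.

The vectors $f$ and $\hat f$ are the rows of $H$ and $\hat H$ indexed by $\square$. So $|\hat\Pi\hat f-f|\le\tau+\lambda\le2\tau$. By (a) and Lemma 3, the second series has norm at most $4B\tau$.

The total is at most $G\tau\le G^{d+1}\lambda$. ∎

This gives the main theorem.

**Theorem 2.** *Let $p$ be a stochastic language of rank at most $d$, on strings or on trees. Assume $\sup_n\|p_n\|<\infty$, which always holds for the $\ell_1$ norm. With probability at least $1-\delta$, the spectral algorithm outputs a series $\tilde p$ of rank at most $d$ such that*
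$$\sum_{n\le L}\|\tilde p_n-p_n\|\le e\,G^{d+1}\sqrt{\frac LN}\Big(1+\sqrt{\ln\frac1\delta}\Big).$$
*Here $G^{d+1}=(\kappa mdL)^{O(d^2)}$ for strings, and $G^{d+1}=(\kappa mL)^{2^{O(d)}}$ for trees of bounded arity.*

*Proof.* The discounted series $f$ has rank at most $d$ and decays. Apply Lemma 5 and Proposition 1. Undoing the discount multiplies the error at each size $n\le L$ by at most $e$. Finally, $\beta(2d)=18d$ for $k=1$, and $\beta(2d)=2^{O(d)}$ for fixed $k\ge2$. ∎

The bound involves no singular value, mixing time or moment of the target.

If $p$ itself decays, the discount is unnecessary, since Proposition 1 holds for any $\lambda>0$ and can be applied to $f=p$. For strings, with $\lambda$ taken from the concentration bound of Denis et al. (2014), it then bounds the $\ell_1$ error over all lengths. In particular, the learned series is absolutely convergent.

### 3.3. Bound for Finitely Correlated States

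Consider a chain of $q$-level quantum systems, with $q\ge2$, and let $\rho_n$ be the state of its first $n$ sites. The state is *finitely correlated of dimension $d$* (Fannes et al., 1992) if
$$\operatorname{tr}\big(\rho_n\,Z_1\otimes\dots\otimes Z_n\big)=x^\top M(Z_1)\cdots M(Z_n)\,y$$
for all Hermitian $Z_i$. Here $x,y\in\mathbb R^d$, and $M$ is a linear map into real $d\times d$ matrices.

Hidden Markov models with $d$ states are a diagonal special case. Fanizza et al. (2023) learn these states with a bound that depends on a smallest singular value.

Let $Z_1,\dots,Z_{q^2-1}$ be an orthonormal basis of the traceless Hermitian matrices. Define a one-site measurement by
$$O_a=\frac{I+Z_a}{2q^2}\quad(a\ge1),\qquad O_0=I-\sum_{a\ge1}O_a .$$
These $q^2$ matrices are positive semidefinite and form a basis. The dual basis $(O^a)$ satisfies $\operatorname{tr}O^a=1$ and $|\operatorname{tr}(O^aZ_b)|\le2q^2$. Hence $\|O^a\|_{\rm tr}\le3q^4$.

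On each copy of the chain, measure the sites one after another, stopping before each site with probability $1/2$.

**Theorem 3.** *Let the state be finitely correlated of dimension at most $d$, and let $0<\varepsilon<1$. From $(qdL)^{O(d^2)}\varepsilon^{-2}\ln(2/\delta)$ copies measured in this way, the spectral algorithm computes matrix product operators $\tilde\rho_n$ of bond dimension at most $d$ such that, with probability at least $1-\delta$,*
$$\sum_{n<L}\|\tilde\rho_n-\rho_n\|_{\rm tr}\le\varepsilon .$$

*Proof.* The outcomes follow the stochastic language
$$p(a_1\cdots a_n)=2^{-n-1}\operatorname{tr}(\rho_n\,O_{a_1}\otimes\dots\otimes O_{a_n}),$$
which has rank at most $d$. Put all the letters in one type, with $D_a=2O^a$ and $E_a=O_a/2$. Let $D_\#=2$ and $E_\#=1/2$. We may take $\kappa=6q^4$.

There is one shape $\pi$ of size $n+1$, and $X_\pi(p)=\rho_n$. So $\|p_{n+1}\|=1$, and Theorem 2 applies. Set $\tilde\rho_n=X_\pi(\tilde p)$. ∎

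### 3.4. A Linear Exponent for Strings

The search for a gap costs the power $d+1$ of $G$. For strings and the $\ell_1$ norm, we can avoid this cost by allowing nonlinear state updates.

Assume the event of Lemma 5. Let $\hat A$ now be the span of the first $d$ right singular vectors, omitting any with singular value zero. Then $\|\hat H(I-\hat\Pi)\|_{\rm op}\le\lambda$.

For a family $(y_t)_{|t|\le L}$ in $\hat A$, define residuals and a cost by
$$w_\#=y_\#-\mathbf 1_\#,\qquad w_{a(t)}=y_{a(t)}-a(y_t),\qquad C=\sum_{|t|\le L}\big(|\hat Hw_t|+\lambda|y_t|\big).$$
The family defines the estimate $\tilde f(t)=\langle\hat f,y_t\rangle$.

**Lemma 6.** *Every family satisfies $\sum_{|t|\le L}|\tilde f(t)-f(t)|\le B(\lambda+2mC)$. Some family has $C\le5mdB\lambda$.*

*Proof.* Telescoping along the string gives
$$\langle f,y_t\rangle-f(t)=\sum_{t=c[t']}(Hw_{t'})(c).$$
Since $(Hw)(c)=\langle f,\mu(c)\Pi w\rangle$, Corollary 1 bounds the $\ell_1$ norm of $Hw$ by $B|Hw|$.

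We have $\sum_t|w_t|\le1+m\sum_t|y_t|$, and hence $\sum_t|Hw_t|\le\lambda+mC$. Replacing $f$ by $\hat f$ in $\langle f,y_t\rangle$ adds at most $\lambda\sum_t|y_t|\le C$. This proves the first claim.

For the second claim, take $y_t=\hat\Pi\mu(t)$. With $y=\mu(t)$,
$$w_{a(t)}=(\hat\Pi-I)\Pi a(y)+(\Pi-I)a(y)+a\big((I-\hat\Pi)y\big).$$
So $|\hat Hw_{a(t)}|\le3\lambda|\mu(t)|$, using Lemma 2 for the last term. Similarly $|\hat Hw_\#|\le2\lambda$. Applying Corollary 1 to each coordinate gives $\sum_t|\mu(t)|\le dB$. Therefore $C\le2\lambda+3mdB\lambda$. ∎

**Lemma 7.** *A family whose cost is at most $e^2$ times the minimum can be represented so that its construction, and the computation of any $y_t$, take time $(2dL)^{O(d)}\operatorname{poly}(m,N)$.*

*Proof.* For a norm $V$ on $\hat A$, define
$$(\Phi V)(y)=\lambda|y|+\sum_a\min_{y'\in\hat A}\big(|\hat H(y'-a(y))|+V(y')\big),$$
where $a$ ranges over the letters. Let $V_1=\lambda|\cdot|$ and $V_{n+1}=\Phi V_n$. By dynamic programming, the minimum cost is
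$$\min_{y\in\hat A}\big(|\hat H(y-\mathbf 1_\#)|+V_L(y)\big).$$

The function $\Phi V$ is a norm, and it lies between $\lambda|\cdot|$ and $(\lambda+m\|\hat H\|_{\rm op})|\cdot|$. The map $\Phi$ is monotone, and $\Phi(cV)\le c\,\Phi V$ for scalars $c\ge1$.

Starting from $U_1=V_1$, we compute polyhedral norms satisfying
$$\Phi U_n\le U_{n+1}\le(1+1/L)\,\Phi U_n .$$
Evaluating $\Phi U_n$ amounts to solving at most $m$ convex programs. Given this evaluation oracle and the bounds above, the ellipsoid method finds in polynomial time a Euclidean norm within a factor $(2d)^{O(1)}$ of $\Phi U_n$ (Grötschel et al., 1988, Chapter 4).

Take a symmetric $(2dL)^{-O(1)}$-net of the unit sphere of that Euclidean norm. Rescale its $(2dL)^{O(d)}$ points to lie just inside the unit ball of $\Phi U_n$. Their convex hull is the unit ball of $U_{n+1}$. By induction, $U_L\le eV_L$.

Choose $y_\#$ to minimize $|\hat H(y-\mathbf 1_\#)|+U_L(y)$. Then choose $y_{a(t)}$ to minimize $|\hat H(y-a(y_t))|+U_{L-|t|}(y)$. Solve each program deterministically within a factor $1+1/L$. Over $L$ levels, this loses another factor of at most $e$. Computing $y_t$ requires $|t|$ programs. ∎

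Lemmas 5, 6 and 7 give an error $O(m^2dB^2\lambda)$, where $B=(mdL)^{O(d)}$. Undoing the discount proves the following theorem.

**Theorem 4.** *Let $p$ be a stochastic language on strings, of rank at most $d$, and let $0<\varepsilon<1$. From $N=(mdL)^{O(d)}\varepsilon^{-2}\ln(2/\delta)$ examples, one can compute an evaluator $\tilde p$ such that, with probability at least $1-\delta$,*
$$\sum_{|t|\le L}|\tilde p(t)-p(t)|\le\varepsilon.$$
*Its construction and each evaluation take time polynomial in $N$.*

## 4. Tightness of the Exponents

A *statistical query* of tolerance $\tau$ returns the mean under $p$ of a function $\varphi:\mathcal T\to[-1,1]$, up to an error $\tau$ (Kearns, 1998).

Our upper bounds hold in this model. Write trees in prefix notation, and extend a prefix whenever its estimated probability exceeds $2\tau$, up to length $L\ln(1/\tau)$. Keep the complete trees whose estimates exceed $2\tau$.

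This takes $O(mL\tau^{-1}\ln(1/\tau))$ queries. It keeps at most $1/\tau$ trees, including all those of probability greater than $3\tau$ in that range of sizes. The resulting $\hat f$ satisfies $\|\hat H-H\|_{\rm op}\le\sqrt{2L\tau}$. Such a bound is all that Proposition 1 and Lemma 6 require.

For the lower bounds, let $p_0$ be a distribution, and let $\langle\cdot,\cdot\rangle_0$ be the inner product of $L^2(p_0)$. We use the standard second-moment argument.

**Lemma 8.** *Let $p_v=p_0(1+\chi_v)$ be a finite family of distributions, with $|\chi_v|\le1$ and $\langle\chi_v,\chi_v\rangle_0\ge1/2$. Assume that each $p_v$ gives mass at most $1/20$ to sizes above $L$. Assume also that $\mathbb E_v\langle\varphi,\chi_v\rangle_0^2\le\xi$ whenever $|\varphi|\le1$, where $v$ is uniform.*

*Suppose that an algorithm makes at most $T$ queries of tolerance $\tau$ and, for every $v$, reaches $\ell_1$ error $1/10$ on sizes at most $L$ with probability at least $1/2$. Then $T/\tau^2+25\ge1/(2\xi)$.*

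*Proof.* Fix the internal randomness, and answer every query by its mean under $p_0$. By Markov's inequality, these answers are valid for all but a fraction $T\xi/\tau^2$ of the targets.

Suppose that the resulting output is accurate for some $p_{v_0}$. Any other $p_v$ for which it is accurate is within $\ell_1$ distance $3/10$ of $p_{v_0}$. Integrating $\chi_{v_0}$ against both distributions gives $\langle\chi_{v_0},\chi_v\rangle_0\ge1/5$. This holds for at most a fraction $25\xi$ of the targets.

The average success probability is thus at most $(T/\tau^2+25)\xi$. ∎

The first family below is the planted parity distribution, whose query complexity is known (Feldman et al., 2015). Sharan et al. (2018) embedded such distributions in hidden Markov models. The other two families give the dependence on $d$ for trees and the dependence on $L$.

**Theorem 5.** *Let $n,M\ge1$ be integers. An algorithm that learns one of the following classes in the sense of Lemma 8 satisfies $T/\tau^2+25\ge1/(2\xi)$, with the stated value of $\xi$.*

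1. *Probabilistic automata with $2n+2$ states over $2M$ letters, for $L\ge n+1$. Here $\xi=(n/M)^{n/2}$.*
2. *Probabilistic binary tree automata with $2h+2$ states over $2M+1$ symbols, for $n=2^h$ and $L\ge2n$. Here $\xi=(n/M)^{n/2}$.*
3. *Stochastic languages of rank at most $3n+6$ over five letters, for $L\ge20(nM+2)$. Here $\xi=(2/M)^n$.*

*Proof.* For 1 and 2, let $p_0$ draw $n$ independent uniform labels $(i_l,b_l)\in\{1,\dots,M\}\times\{\pm1\}$. Place them along a string, or on the leaves of a complete binary tree of height $h$. For $v\in\{\pm1\}^M$, let $\chi_v=\prod_lb_lv_{i_l}$.

An automaton generates $p_v$ by recording the position, or the height, together with the parity still to be produced. This gives the stated numbers of states.

We have $\langle\chi_v,\chi_{v'}\rangle_0=(v\cdot v'/M)^n$. Bounding the operator norm of $\mathbb E_v\,\chi_v\otimes\chi_v$ by its Frobenius norm gives
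$$\mathbb E_v\langle\varphi,\chi_v\rangle_0^2\le\big(\mathbb E_{v,v'}(v\cdot v'/M)^{2n}\big)^{1/2}\le\Big(\frac{(2n-1)!!}{M^n}\Big)^{1/2}\le\Big(\frac nM\Big)^{n/2}.$$

For 3, let $p_0$ draw the string $a^{r_1}b\cdots a^{r_n}b\,x$. The $r_l$ are independent, with $\Pr[r_l=r]=\frac1M(1-\frac1M)^r$. The last letter $x$ is uniform among three further letters, identified with $\mathbb Z_3$. For $v\in\mathbb Z_M^n$, let
$$\chi_v=\cos\big(2\pi\,v\cdot\mathbf r/M+2\pi x/3\big).$$
Given $\mathbf r$, this function has mean $0$ and mean square $1/2$. Hence $p_v$ is a distribution with mean size $nM+2$, and Markov's inequality gives the tail condition.

The series $p_0$ has a representation of dimension $n+2$. The series $p_0\chi_v$ is the real part of a complex series with a representation of the same dimension. So $p_v$ has rank at most $3n+6$.

Finally, Parseval's identity on $\mathbb Z_M^n$ gives
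$$\mathbb E_v\langle\varphi,\chi_v\rangle_0^2\le\sum_{\mathbf u\in\mathbb Z_M^n}\Pr[\mathbf r\equiv\mathbf u]^2\le\max_{\mathbf u}\Pr[\mathbf r\equiv\mathbf u]\le(2/M)^n.\qquad∎$$

For fixed $d$ and large $m$ and $L$, the statistical query complexity is therefore $(mL)^{\Theta(d)}$ for strings and $(mL)^{2^{\Theta(d)}}$ for binary trees. These lower bounds do not cover algorithms outside that model.

## 5. Conclusion

Dimension-free concentration controls the numerator of the usual perturbation bound for spectral learning. We have shown that, at fixed rank, no assumption on the denominator is needed. Rational stochastic languages on strings and trees, and finitely correlated quantum states, are all learned in polynomial time by one algorithm. Lemma 2 also gives a positive reason to use the whole Hankel matrix, since the stability of truncation rests on it.

The constants are far too large for practical use, and the learned series may take negative values, as with other spectral methods.

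Two questions remain. The first is whether the exponent $O(d)$ can be reached by an output with $d$ states, and in trace norm. The second comes from the third family of Theorem 5, which uses signed weights: can automata with nonnegative weights be learned with an exponent of $L$ that does not depend on $d$?
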